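# Sharp bounds for approximate potentials of $n$-cyclically monotone bifunctions

Claude

*Autonomous unpublished manuscript*

**Abstract** A cyclically monotone bifunction is dominated by the increments of a potential. We determine the order of the additive error with which this remains true for $n$-cyclically monotone bifunctions. We consider bifunctions that have an arbitrary domain in the unit ball of a Banach space $X$, vanish on the diagonal, and are convex and 1-Lipschitz in the second variable. The worst error has order $1/n^2$ if $\dim X=1$, order $1/(n\log^2 n)$ if $\dim X=2$, and order $1/n$ if $\dim X\ge3$. It equals $2/n$ if $X$ is infinite-dimensional. For $\dim X\geq 2$ the lower bounds come from operators with finite graph. Consequently, the Fitzpatrick transform of order $n$ is bounded by a function $f\oplus f^*$, up to an error tending to zero uniformly over this class, if and only if $\dim X\le2$.

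**Keywords** Cyclically monotone bifunction · $n$-cyclic monotonicity · Fitzpatrick transform · approximate potential · optimal transport

## 1 Introduction

A bifunction $F$ on a Banach space $X$ is $n$-cyclically monotone when
$$F(x_1,x_2)+F(x_2,x_3)+\dots+F(x_n,x_1)\le0$$
for all points $x_1,\dots,x_n$ of its domain. Alizadeh, Bianchi, Hadjisavvas and Pini [1] proved that this holds for every $n$ exactly when $F(x,y)\le f(y)-f(x)$ for some function $f$. If the functions $F(x,\cdot)$ are convex and lower semicontinuous (lsc), then $f$ can be taken convex and lsc, and the Fitzpatrick transforms of $F$ satisfy $\varphi_{F,n}\le f\oplus f^*$. These results extend Rockafellar's theorem on cyclically monotone operators, whose history is surveyed in [11].

The transform $\varphi_{F,n}$ involves only $n$ points at a time, yet the hypothesis concerns cycles of every length. One may therefore ask how much of the conclusion follows from $n$-cyclic monotonicity alone. The literature on finite orders deals with Fitzpatrick functions and maximality [6,18], with pathological maximal operators [7,10], and with representation by Hamiltonians [13]. The classical operator that is $n$-cyclically monotone, but not cyclically monotone, is the planar rotation by $\pi/n$ [3,6]. On the unit disc it has a potential up to the additive error $1-\cos(\pi/n)$, which is of order $1/n^2$.

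In this paper we show that the error can be much larger, and we find its order in every dimension. Suppose that the domain of $F$ lies in the unit ball, that $F(x,x)=0$, and that $F(x,\cdot)$ is convex and 1-Lipschitz. The worst errors for $n$-cyclically monotone $F$ are as follows, where the first three rows hold up to absolute constant factors and the last row is exact.

| $\dim X$ | error in $F(x,y)\le f(y)-f(x)$ | error in $\varphi_{F,n}\le f\oplus f^*$ |
|---|---|---|
| $1$ | $1/n^2$ | $1/n$ |
| $2$ | $1/(n\log^2n)$ | $1/\log^2n$ |
| $\ge3$ | $1/n$ | $1$ |
| $\infty$ | $2/n$ | $2(n-1)/n$ |

Thus the bound of [1] on $\varphi_{F,n}$ survives asymptotically on the line, survives at a logarithmic rate in the plane, and fails from dimension three on. No convexity is required of the domain, and our examples have finite domains. We are not aware of earlier sharp estimates for this problem.

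Several ingredients come from elsewhere. The description of the best error as a maximal cycle mean is standard in max-plus algebra [5]. Closing a piece of an extremal orbit is a familiar device in ergodic optimization [8]. We combine it with Minty's change of variables [15] to obtain points satisfying $|v_i-v_j|^2\ge|i-j|$. Such configurations are related to Assouad's embeddings of snowflaked intervals [4]. In the plane they are related to the work of Altaf and Csörnyei [2] on maps that shrink no distance, and on functions with modulus of continuity $\omega$ whose image has positive measure. The logarithm in our Lemma 1 is a finite counterpart of their criterion, the convergence of $\int_0^1\omega^{-1/2}$. We prove the finite estimate directly, but do not claim that phenomenon as new. Our polygons are obtained from Hilbert–Moore curves [16] by opening gaps, in the spirit of Whitney's arc [19].

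The paper is organized as follows. Section 2 fixes the notation and recalls the results we use. Section 3 introduces the defect of a bifunction and develops the tools for the upper bounds. Section 4 constructs the examples. Section 5 contains the main theorem and its consequences for Fitzpatrick transforms, BO-maximal bifunctions and transport plans.

## 2 Preliminaries

Let $X\neq\{0\}$ be a real Banach space, and let $B$ and $B^*$ be the closed unit balls of $X$ and $X^*$. The space $\mathbb R^d$ carries the Euclidean norm $|\cdot|$ and inner product $x\cdot y$. Throughout, $n\ge2$, and $c,C$ denote positive absolute constants whose values may change. We write $a\asymp b$ if $cb\le a\le Cb$. For a proper function $f$ with conjugate $f^*$, we put $(f\oplus f^*)(x,x^*)=f(x)+f^*(x^*)$.

We follow the terminology of [1]. A bifunction $F:X\times X\to\overline{\mathbb R}$ is *normal* if there is a nonempty set $D(F)$, its domain, such that $F(x,y)=-\infty$ precisely when $x\notin D(F)$. A *cycle of length* $m\ge1$ is a sequence $x_1,\dots,x_m,x_{m+1}=x_1$; repetitions are allowed. For $m\ge2$, the Fitzpatrick transform of order $m$ is
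$$\varphi_{F,m}(x,x^*)=\sup\Big\{\langle x^*,x_1\rangle+\sum_{i=1}^{m-1}F(x_i,x_{i+1}):\ x_1,\dots,x_{m-1}\in D(F),\ x_m=x\Big\}.$$

A normal bifunction $F$ defines an operator $A^F$, and an operator $T:X\rightrightarrows X^*$ with nonempty graph defines a normal bifunction $G_T$:
$$A^F(x)=\{x^*:F(x,y)\ge\langle x^*,y-x\rangle\ \ \forall y\in X\},\qquad G_T(x,y)=\sup_{x^*\in T(x)}\langle x^*,y-x\rangle .$$
The operator $T$ is $n$-cyclically monotone exactly when $G_T$ is, and $\varphi_{G_T,m}$ is the Fitzpatrick function $\mathscr F_{T,m}$ of [6]. An $n$-cyclically monotone $F$ is *BO-maximal $n$-cyclically monotone* if $\varphi_{F,n}(x,x^*)\le\langle x^*,x\rangle$ implies $x^*\in A^F(x)$.

**Proposition 1** [1, Theorems 2 and 3] *If a normal bifunction $F$ is $n$-cyclically monotone, then so is $A^F$. If $T$ is maximal $n$-cyclically monotone, then $G_T$ is BO-maximal $n$-cyclically monotone and $A^{G_T}=T$.*

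An additive error is meaningful only after a normalization.

**Definition 1** A normal bifunction $F$ is *admissible* if $D(F)\subseteq B$ and, for each $x\in D(F)$, the function $F(x,\cdot)$ is real-valued, convex and 1-Lipschitz on $X$, with $F(x,x)=0$.

If $\emptyset\ne\operatorname{gr}T\subseteq B\times B^*$, then $G_T$ is admissible. By repeating points, an admissible $n$-cyclically monotone bifunction has a nonpositive sum along every cycle of length at most $n$.

We use three classical theorems.

- John's theorem: every $d$-dimensional normed space is $\sqrt d$-isomorphic to $\mathbb R^d$ [14].
- Dvoretzky's theorem: for every $d$ and $\kappa>1$, every infinite-dimensional Banach space has a subspace that is $\kappa$-isomorphic to $\mathbb R^d$ [14].
- The planar Sobolev inequality [12]: every compactly supported Lipschitz function $u$ on $\mathbb R^2$ satisfies
$$\int|\nabla u|\ge2\sqrt\pi\Big(\int u^2\Big)^{1/2}.\tag{1}$$

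## 3 Approximate potentials and $n$-cyclic monotonicity

### 3.1 The defect of a bifunction

**Definition 2** The *defect* of an admissible bifunction $F$ is
$$\lambda(F)=\sup\frac1m\sum_{i=1}^mF(x_i,x_{i+1}),$$
where the supremum runs over all cycles in $D(F)$, of all lengths $m\ge1$.

We have $0\le\lambda(F)\le2$, and $\lambda(F)=0$ exactly when $F$ is cyclically monotone. The next proposition shows that the defect measures both errors in the table. Its implications (i)$\Rightarrow$(ii)$\Rightarrow$(iv) are the arguments of [1, Propositions 8 and 9], applied to $F-\varepsilon$.

**Proposition 2** *Let $F$ be admissible, $\varepsilon\in\mathbb R$ and $m\ge2$. The following are equivalent:*

(i) *$\lambda(F)\le\varepsilon$;*

(ii) *there is a convex 1-Lipschitz function $f:X\to\mathbb R$ such that*
$$F(x,y)\le f(y)-f(x)+\varepsilon\qquad\forall x\in D(F),\ y\in X;\tag{2}$$

(iii) *some function $f:D(F)\to\mathbb R$ satisfies the inequality in (2) for all $x,y\in D(F)$;*

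(iv) *there is a proper, lsc and convex function $f$ such that $\varphi_{F,m}\le f\oplus f^*+(m-1)\varepsilon$ on $X\times X^*$.*

*Proof* (i)$\Rightarrow$(ii). Fix $x_0\in D(F)$ and set
$$f(y)=\sup\Big\{\sum_{i=0}^{k-1}\big(F(x_i,x_{i+1})-\varepsilon\big):\ k\ge1,\ x_1,\dots,x_{k-1}\in D(F),\ x_k=y\Big\}.$$
This is a supremum of convex 1-Lipschitz functions, and $f(x_0)\le0$ by (i). Hence $f$ is real-valued, convex and 1-Lipschitz. Appending $y$ to a chain that ends at $x\in D(F)$ gives (2).

The implication (ii)$\Rightarrow$(iii) is obvious, and (iii)$\Rightarrow$(i) follows by summing along a cycle.

(ii)$\Rightarrow$(iv). By (2), each expression in the definition of $\varphi_{F,m}(x,x^*)$ is at most $\langle x^*,x_1\rangle-f(x_1)+f(x)+(m-1)\varepsilon$.

(iv)$\Rightarrow$(i). Let $x_1,\dots,x_{m-1}\in D(F)$, $x_m\in X$ and $x^*\in\operatorname{dom}f^*$. Then
$$\sum_{i=1}^{m-1}F(x_i,x_{i+1})+\langle x^*,x_1\rangle-f^*(x^*)\le f(x_m)+(m-1)\varepsilon .$$
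Taking the supremum over $x^*$ yields
$$\sum_{i=1}^{m-1}F(x_i,x_{i+1})+f(x_1)\le f(x_m)+(m-1)\varepsilon.\tag{3}$$
Choosing $x_m\in\operatorname{dom}f$ shows that $f$ is finite on $D(F)$. Now extend a cycle of length $k$ in $D(F)$ periodically, and add (3) over its $k$ strings of $m$ consecutive points. The values of $f$ cancel and each term of the cycle is counted $m-1$ times, which gives (i). $\square$

Our goal is to estimate
$$\Lambda_n(X)=\sup\{\lambda(F):F\text{ is admissible and }n\text{-cyclically monotone}\}$$
and its analogue for operators,
$$\Lambda_n^{\rm op}(X)=\sup\{\lambda(G_T):T\text{ is }n\text{-cyclically monotone},\ \emptyset\neq\operatorname{gr}T\subseteq B\times B^*\}.$$
Clearly $\Lambda_n^{\rm op}(X)\le\Lambda_n(X)$. Every cycle is finite, and restricting the domain preserves admissibility and $n$-cyclic monotonicity. So it suffices to consider bifunctions with finite domain in the definition of $\Lambda_n(X)$.

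### 3.2 Extremal cycles

**Proposition 3** *Let $F$ be admissible and $n$-cyclically monotone, with finite domain, and put $\lambda=\lambda(F)$. Then $\lambda\le2/n$. Moreover, there are pairs $(x_i,p_i)\in B\times B^*$, $i=0,\dots,n$, such that*
$$\langle p_j-p_i,x_j-x_i\rangle\ge\lambda|j-i|\qquad\text{for all } i,j.\tag{4}$$

*Proof* Every cycle splits into cycles without repetitions, and its mean is a weighted average of their means. Since $D(F)$ is finite, some cycle therefore has mean $\lambda$. Extend it to a periodic sequence $(x_i)_{i\in\mathbb Z}$, and let $f$ satisfy (2) with $\varepsilon=\lambda$. The sum of the inequalities (2) over one period is an equality. Hence
$$F(x_i,x_{i+1})=f(x_{i+1})-f(x_i)+\lambda\qquad\forall i.\tag{5}$$

Let $p_{i+1}$ be a subgradient of $F(x_i,\cdot)$ at $x_{i+1}$; it belongs to $B^*$. By (2) and (5),
$$f(y)-f(x_{i+1})\ge F(x_i,y)-F(x_i,x_{i+1})\ge\langle p_{i+1},y-x_{i+1}\rangle\qquad\forall y\in X.$$
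Thus $p_i\in\partial f(x_i)$ for all $i$.

Let $1\le j-i\le n$. The cycle $x_i,\dots,x_{j-1},x_i$ has length at most $n$, so
$$\begin{aligned}0&\ge\sum_{s=i}^{j-2}F(x_s,x_{s+1})+F(x_{j-1},x_i)\\&\ge\sum_{s=i}^{j-1}F(x_s,x_{s+1})+\langle p_j,x_i-x_j\rangle .\end{aligned}$$
In view of (5), this means
$$(j-i)\lambda\le f(x_i)-f(x_j)+\langle p_j,x_j-x_i\rangle.\tag{6}$$
Since $f(x_i)-f(x_j)\le\langle p_i,x_i-x_j\rangle$, we obtain (4).

Finally, take $j=i+n$ in (6) and average over one period. The values of $f$ cancel and the last term is at most $2$, so $n\lambda\le2$. $\square$

### 3.3 Spread sequences in the plane

A finite sequence $(v_i)$ in $\mathbb R^d$ will be called *spread* if $|v_i-v_j|^2\ge|i-j|$ for all $i,j$. A spread sequence $v_0,\dots,v_n$ has diameter at least $\sqrt n$. In the plane it must be larger by a logarithmic factor.

**Lemma 1** *If a spread sequence $v_0,\dots,v_n$ in $\mathbb R^2$ lies in a disc of radius $R$, then $R\ge c\sqrt n\log n$.*

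*Proof* For $k\ge0$ let
$$\alpha_k=\inf\ 4^{-k}\operatorname{area}\{x:\operatorname{dist}(x,S)\le2^k\},$$
where $S$ ranges over the sets of terms of spread sequences with $4^k$ terms. Then $\alpha_0=\pi$. We claim that
$$\alpha_k\ge\frac1{50}\sum_{\ell=0}^{k-1}\sqrt{\alpha_\ell}\qquad(k\ge1).\tag{7}$$

Fix such a sequence $v_0,\dots,v_{4^k-1}$ and put
$$\rho(x)=\operatorname{dist}(x,S),\qquad t(x)=\min_j\big(j+4|x-v_j|^2\big).$$
For all $i,j$ and $x$ we have
$$i-j\le|v_i-v_j|^2\le2|x-v_i|^2+2|x-v_j|^2.\tag{8}$$
It follows that $t(x)\ge i-2|x-v_i|^2$, and so
$$|t(x)-i|\le4|x-v_i|^2\qquad\forall i.\tag{9}$$

Suppose that $j$ attains the minimum defining $t(x)$ and that $v_i$ is a term nearest to $x$. Then $j+4|x-v_j|^2\le i+4\rho(x)^2$, and (8) gives $|x-v_j|^2\le3\rho(x)^2$. At a point of differentiability, $\nabla t(x)=8(x-v_j)$. Therefore
$$|\nabla t|\le14\rho\quad\text{almost everywhere}.\tag{10}$$

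Let $\chi$ be equal to $1$ on $[0,1]$, to $0$ on $[2,\infty)$, and affine on $[1,2]$. Let $\psi$ be equal to $1$ on $[-4,5]$, to $0$ outside $(-5,6)$, and affine on the two remaining intervals. For $0\le\ell<k$ and $0\le a<4^{k-\ell}$, write $r=2^\ell$ and define
$$u_{\ell,a}=\chi(\rho/r)\,\psi(t/r^2-a).$$
This is a compactly supported Lipschitz function. By (9), it equals $1$ on the $r$-neighbourhood of the block $\{v_i:ar^2\le i<(a+1)r^2\}$. That block is a spread sequence with $4^\ell$ terms, so (1) gives
$$\int|\nabla u_{\ell,a}|\ge2\sqrt\pi\,r\sqrt{\alpha_\ell}.\tag{11}$$

For each noninteger $s$, at most eleven of the numbers $\psi(s-a)$ and at most two of the numbers $\psi'(s-a)$ are nonzero. The level sets of $t$ and $\rho$ have zero area. Hence (10) yields, almost everywhere,
$$\sum_a|\nabla u_{\ell,a}|\le\frac{11}r\mathbf 1_{\{r<\rho<2r\}}+\frac{28\rho}{r^2}\mathbf 1_{\{\rho<2r\}}\le\frac{40\rho}{r^2}\mathbf 1_{\{\rho<2r\}}.$$
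The sum of $\rho/r$ over the powers of two $r>\rho/2$ is at most $4$. Consequently,
$$\sum_{\ell=0}^{k-1}2^\ell\sum_a|\nabla u_{\ell,a}|\le160\cdot\mathbf 1_{\{\rho\le2^k\}}.$$
Integrating and using (11), we obtain
$$2\sqrt\pi\,4^k\sum_{\ell=0}^{k-1}\sqrt{\alpha_\ell}\le160\operatorname{area}\{\rho\le2^k\},$$
which proves (7).

Since $k(k+1)/2\ge(k+1)^2/4$ for $k\ge1$, induction in (7) gives $\sqrt{\alpha_k}\ge(k+1)/200$.

Now let $v_0,\dots,v_n$ be as in the statement, and choose $k$ with $4^k\le n+1<4^{k+1}$. From $2R\ge|v_n-v_0|\ge\sqrt n$ we get $2^k\le3R$. Considering the first $4^k$ terms, we find
$$16\pi R^2\ge\pi(R+2^k)^2\ge4^k\alpha_k\ge4^k(k+1)^2/200^2 .$$
As $2^k>\sqrt n/2$ and $k+1>\log_4n$, the lemma follows. $\square$

## 4 Bifunctions with large defect

### 4.1 The bifunction $G_T$ of a closed polygon

Let $\delta(i,j)$ denote the distance in the cycle graph on $\mathbb Z_N=\mathbb Z/N\mathbb Z$. If $N\ge2n$, then every cycle $i_1,\dots,i_n,i_{n+1}=i_1$ in $\mathbb Z_N$ satisfies
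$$\sum_{s=1}^n\delta(i_s+1,i_{s+1})\ge n.\tag{12}$$
Indeed, the elements $i_s+1-i_{s+1}$ add up to $n$, and $\delta(n,0)=n$.

**Definition 3** A *spread polygon* with $N$ vertices is a family $(z_i)_{i\in\mathbb Z_N}$ in $\mathbb R^d$ such that
$$|z_{i+1}-z_i|=1,\qquad|z_i-z_j|^2\ge\delta(i,j)\qquad\forall i,j.$$

**Proposition 4** *Let $(z_i)$ be a spread polygon in $\mathbb R^d$ with $N\ge2n$ vertices, all of norm at most $R$. Suppose that $X$ has a subspace $\kappa$-isomorphic to $\mathbb R^d$. Then there is a single-valued $n$-cyclically monotone operator $T$, with finite graph contained in $B\times B^*$, such that*
$$\lambda(G_T)\ge\frac1{2\kappa R^2}.$$
*If $X=\mathbb R^d$ and $\kappa=1$, one can take $T(z_i/R)=z_{i+1}/R$.*

*Proof* Let $J:\mathbb R^d\to X$ be linear with $|z|/\kappa\le\|Jz\|\le|z|$, and put $x_i=Jz_i/R\in B$. By the Hahn–Banach theorem there is $x_i^*\in B^*$ with $\langle x_i^*,Jz\rangle=z_{i+1}\cdot z/(\kappa R)$ for all $z$. Define $T(x_i)=x_i^*$. Then
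$$\begin{aligned}2\kappa R^2\,G_T(x_i,x_j)&=2z_{i+1}\cdot(z_j-z_i)\\&=|z_j|^2-|z_i|^2+1-|z_j-z_{i+1}|^2.\end{aligned}\tag{13}$$
Along a cycle with indices $i_1,\dots,i_n$, the right-hand sides add up to at most $n-\sum_s\delta(i_s+1,i_{s+1})$. This is nonpositive by (12), so $T$ is $n$-cyclically monotone. Along the cycle $x_0,x_1,\dots,x_{N-1},x_0$ they add up to $N$, which gives the bound on the defect. $\square$

*Example 1* Start at a vertex of the cube $\{-\frac12,\frac12\}^n$, change the signs of the coordinates $1,\dots,n$ in turn, and then do so once more. This gives $2n$ points with $|z_i-z_j|^2=\delta(i,j)$. They form a spread polygon in $\mathbb R^n$ with $R^2=n/4$.

### 4.2 Spread polygons in dimensions two and three

Let $d\in\{2,3\}$, $k\ge1$ and $V_k=\{0,\dots,2^k-1\}^d$. Two points of $V_k$ are adjacent if their distance is $1$. For $0\le s\le k$, a *cube of level $s$* is a subset of $V_k$ that is a product of sets of the form $\{b2^s,\dots,(b+1)2^s-1\}$.

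**Lemma 2** *The graph $V_k$ has a Hamiltonian cycle that visits the points of each cube, of each level, consecutively.*

*Proof* Call a point even or odd according to the sum of its coordinates. In $\{0,1\}^d$, any two points of opposite parity are the ends of a Hamiltonian path. This is clear for $d=2$. For $d=3$ it follows by symmetry from the two paths
$$000,001,011,010,110,111,101,100\qquad\text{and}\qquad000,001,011,010,110,100,101,111.$$
In particular, the lemma holds for $k=1$.

Given an oriented cycle for $V_k$, replace each point $w$ by the block $2w+\{0,1\}^d$. For each step $w\to w'$, choose an odd point of the block of $w$ on the face next to the block of $w'$. Its neighbour in the block of $w'$ is even. Every block now has an even entrance and an odd exit. Joining them by a Hamiltonian path of the block gives the required cycle for $V_{k+1}$. $\square$

**Proposition 5** *For $d\in\{2,3\}$ and every $n\ge2$, there is a spread polygon in $\mathbb R^d$ with at least $2n$ vertices, all of norm at most $R$, where*
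$$R^2\le Cn\log^2n\quad\text{if }d=2,\qquad R^2\le Cn\quad\text{if }d=3.$$

*Proof* Let $k\ge1$ be the least integer with $2^{dk}\ge2n$, and let $H$ be the cycle of Lemma 2. For $s<k$ there are at least four cubes of level $s$, and $H$ visits them in a cyclic order. So $H$ leaves each of them exactly once, and at most one edge of $H$ joins any two of them.

*Step 1: stretching the grid.* Let $\nu(b)$ be the exponent of $2$ in the positive integer $b$, and put
$$g_s=\lceil2^{ds/2}\rceil,\qquad\Phi(a)=\sum_{b=1}^ag_{\nu(b)}\quad(0\le a<2^k).$$
Apply $\Phi$ to each coordinate. It turns $H$ into a simple closed polygonal line $P$ whose vertices are integer points and whose edges are parallel to the axes.

An edge of $H$ that changes a coordinate between $b-1$ and $b$ is said to have *level* $s=\nu(b)$. It joins two cubes of level $s$ inside one cube of level $s+1$, and its image has length $g_s$. Since $g_s$ is nondecreasing,
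$$|\Phi(v)-\Phi(w)|\ge g_s\quad\text{if }v,w\text{ lie in different cubes of level }s.\tag{14}$$
All coordinates on $P$ lie between $0$ and
$$\Phi(2^k-1)=\sum_{s=0}^{k-1}2^{k-1-s}g_s\le\begin{cases}k2^k,&d=2,\\3\cdot2^{3k/2},&d=3.\end{cases}\tag{15}$$

*Step 2: distances between vertices.* Let $\delta_P$ be the arc-length distance on $P$. A cube of level $s$ contains at most $2^{d(s-\ell)}$ edges of $H$ of level $\ell<s$, and none of higher level. The images of these edges have total length at most
$$\sum_{\ell<s}2^{d(s-\ell)}\cdot2\cdot2^{d\ell/2}\le4\cdot2^{ds}.$$
Given $v\ne w$, let $s+1$ be the least level of a cube containing both. They are joined by an arc of $H$ inside that cube, so by (14),
$$\delta_P(\Phi(v),\Phi(w))\le4\cdot2^{d(s+1)}\le32\,|\Phi(v)-\Phi(w)|^2.\tag{16}$$

*Step 3: distances between arbitrary points.* Let $p$ and $q$ lie on distinct edges $e$ and $e'$ of $P$. We claim that there are endpoints $a$ of $e$ and $a'$ of $e'$ with
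$$|p-a|\le|p-q|,\qquad|q-a'|\le|p-q|.\tag{17}$$

Suppose first that $e$ and $e'$ are parallel to the same axis and have the same projection on it. They then have a common level $s$. Let $a,a'$ be their endpoints with the smaller coordinate on that axis. These come from different cubes of level $s$, since otherwise two edges of $H$ would join the same pair of such cubes. By (14), $|p-q|\ge|a-a'|\ge g_s$. Both edges have length $g_s$, so (17) holds.

In every other case, project onto the axis parallel to $e$. The image of $e$ is an interval between consecutive values of $\Phi$, and the image of $q$ is not in its interior. This gives the endpoint $a$, and $a'$ is found symmetrically. The claim is proved.

By (17), $|a-a'|\le3|p-q|$. Together with (16) this gives
$$\delta_P(p,q)\le2|p-q|+288|p-q|^2.\tag{18}$$
Inequality (18) is trivially true when $p,q$ lie on the same edge.

*Step 4: dilation.* Let $z_0,\dots,z_{N-1}$ be the integer points of the dilated curve $576P$, listed in cyclic order. Consecutive points are at distance $1$, and $N\ge2^{dk}\ge2n$. By (18),
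$$\delta(i,j)\le2|z_i-z_j|+\tfrac12|z_i-z_j|^2.$$
This is at most $|z_i-z_j|^2$ when $|z_i-z_j|\ge4$.

Disjoint edges of $576P$ are at distance at least $576$. So if $|z_i-z_j|<4$, the two points lie on one edge or on two edges with a common endpoint. In that case
$$\delta(i,j)\le\|z_i-z_j\|_1\le|z_i-z_j|^2,$$
because $z_i-z_j$ has integer coordinates. Thus $(z_i)$ is a spread polygon. The bounds on $R$ follow from (15) and $2^{dk}\le2^{d+1}n$. $\square$

### 4.3 The real line

Every monotone operator on $\mathbb R$ is cyclically monotone [17, Section 24]. This is not true of admissible bifunctions.

*Example 2* Let $N=2n$, $h=1/N$ and $x_i=ih$ for $i=0,\dots,N-1$, with indices taken modulo $N$. Define a normal bifunction with domain $\{x_0,\dots,x_{N-1}\}$ by
$$2F(x_i,y)=y^2-x_i^2+\max\{-(y-x_i)^2,\ h^2-(y-x_{i+1})^2\}.$$
The function $F(x_i,\cdot)$ is the maximum of two affine functions, with slopes $x_i$ and $x_{i+1}$, and $F(x_i,x_i)=0$. So $F$ is admissible.

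Since $(x_i-x_j)^2\ge h^2\delta(i,j)$ and $\delta(i+1,j)\le\delta(i,j)+1$, we have
$$2F(x_i,x_j)\le x_j^2-x_i^2+h^2\big(1-\delta(i+1,j)\big),$$
with equality for $j=i+1$. By (12), $F$ is $n$-cyclically monotone. The cycle through all $N$ points in order gives $\lambda(F)\ge h^2/2=1/(8n^2)$.

## 5 Order of cyclic monotonicity vs dimension

We can now prove the main result.

**Theorem 1** *Let $X\ne\{0\}$ be a real Banach space and $n\ge2$. The following estimates hold with absolute constants.*

(i) *If $\dim X=1$, then $\Lambda_n^{\rm op}(X)=0$ and $\dfrac1{8n^2}\le\Lambda_n(X)\le\dfrac4{n^2}$.*

(ii) *If $\dim X=2$, then $\Lambda_n^{\rm op}(X)\asymp\Lambda_n(X)\asymp\dfrac1{n\log^2n}$.*

(iii) *If $\dim X\ge3$, then $\dfrac cn\le\Lambda_n^{\rm op}(X)\le\Lambda_n(X)\le\dfrac2n$.*

(iv) *If $X$ is infinite-dimensional, or $X$ is the Euclidean space $\mathbb R^d$ with $d\ge n$, then $\Lambda_n^{\rm op}(X)=\Lambda_n(X)=\dfrac2n$.*

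*Proof* We begin with the upper bounds. Proposition 3 gives $\Lambda_n(X)\le2/n$ in every space.

Suppose that $d=\dim X\le2$. By John's theorem we may identify $X$ with $\mathbb R^d$ so that $|x|\le\|x\|\le\sqrt d\,|x|$. Let $F$ be admissible and $n$-cyclically monotone, with finite domain and $\lambda=\lambda(F)>0$. Take the pairs $(x_i,p_i)$ of Proposition 3 and set
$$v_i=\frac{x_i+p_i}{2\sqrt\lambda},\qquad i=0,\dots,n.$$
From $|a+b|^2\ge4a\cdot b$ and (4), the sequence $(v_i)$ is spread. Moreover, $|v_i|\le(1+\sqrt d)/(2\sqrt\lambda)$.

If $d=1$, we have $n+1$ points at mutual distance at least $1$ in an interval of length $2/\sqrt\lambda$. Hence $\lambda\le4/n^2$. If $d=2$, Lemma 1 gives $\lambda\le C/(n\log^2n)$.

The remaining assertions of (i) are in Section 4.3. The lower bounds in (ii) and (iii) follow from Propositions 4 and 5, since John's theorem allows $\kappa\le\sqrt3$.

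For (iv), Proposition 4 and Example 1 give $\Lambda_n^{\rm op}(X)\ge2/(\kappa n)$. We can take $\kappa=1$ in the Euclidean case. In infinite dimension, Dvoretzky's theorem allows $\kappa$ arbitrarily close to $1$. $\square$

*Remark 1* The better rates in (i) and (ii) depend on the convexity of $F(x,\cdot)$. With the points of Example 2, put
$$F(x_i,y)=\max\{-|y-x_i|,\ h-|y-x_{i+1}|\}.$$
This bifunction meets all the requirements of Definition 1 except convexity. It satisfies $F(x_i,x_j)\le h(1-\delta(i+1,j))$, with equality for $j=i+1$. Thus it is $n$-cyclically monotone and has a cycle of mean $1/(2n)$, already on the line.

The first corollary shows how far the hypothesis of cyclic monotonicity can be relaxed in the bound $\varphi_{F,n}\le f\oplus f^*$ of [1].

**Corollary 1** *Let $\varepsilon_n(X)$ be the least number such that every admissible $n$-cyclically monotone bifunction $F$ on $X$ satisfies*
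$$\varphi_{F,n}\le f\oplus f^*+\varepsilon_n(X)$$
*for some proper, lsc and convex function $f$. Then $\varepsilon_n(X)=(n-1)\Lambda_n(X)$. In particular, $\varepsilon_n(X)\to0$ if and only if $\dim X\le2$.*

*If $\dim X\ge3$, then for every $n$ there is an $n$-cyclically monotone operator $T$, with finite graph in $B\times B^*$, such that no proper, lsc and convex function $f$ satisfies $\mathscr F_{T,n}\le f\oplus f^*+c$.*

*Proof* Apply Proposition 2 with $m=n$, together with Theorem 1. The operator in the last assertion is given by Propositions 4 and 5. $\square$

By [1, Theorem 4 and Corollary 2], $A^F$ is a subdifferential when $F$ is BO-maximal cyclically monotone and $F(x,\cdot)$ is lsc and convex. We next give the sharp substitute for finite $n$ on bounded parts of the graph. Part (i) uses the Hilbert space form of the Brøndsted–Rockafellar argument [9].

**Corollary 2** *Let $X=\mathbb R^d$ with $d\ge2$. Put $\eta_n=1/(\sqrt n\log n)$ if $d=2$, and $\eta_n=1/\sqrt n$ if $d\ge3$. Measure distances in $X\times X$ by the norm $\max\{|x|,|x^*|\}$.*

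(i) *For every normal $n$-cyclically monotone bifunction $F$, there is a convex function $f:X\to\mathbb R$ such that every point of $\operatorname{gr}A^F\cap(B\times B)$ is within $C\eta_n$ of $\operatorname{gr}\partial f$.*

(ii) *There is a BO-maximal $n$-cyclically monotone bifunction $F$, with $F(x,x)=0$ and $F(x,\cdot)$ lsc and convex for $x\in D(F)$, that has the following property. For every proper, lsc and convex function $f$, some point of $\operatorname{gr}A^F\cap(B\times B)$ is at distance at least $c\eta_n$ from $\operatorname{gr}\partial f$.*

*Proof* (i) Let $T$ be the operator with graph $\operatorname{gr}A^F\cap(B\times B)$, which we may assume nonempty. It is $n$-cyclically monotone by Proposition 1. Let $f$ satisfy (2) for $G_T$, with $\varepsilon=\lambda(G_T)\le C\eta_n^2$.

Given $(x,x^*)\in\operatorname{gr}T$, let $y$ minimize $f+\frac12|\cdot-x-x^*|^2$. Then $y^*=x+x^*-y$ belongs to $\partial f(y)$, and
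$$x^*\cdot(y-x)-\varepsilon\le f(y)-f(x)\le y^*\cdot(y-x).$$
Since $x^*-y^*=y-x$, it follows that $|x^*-y^*|^2=|y-x|^2\le\varepsilon$.

(ii) Take the polygon of Proposition 5, in a three-dimensional subspace if $d>3$, and let $T(z_i/R)=z_{i+1}/R$. By Zorn's lemma, $T$ has a maximal $n$-cyclically monotone extension $\widetilde T$. By Proposition 1, $F=G_{\widetilde T}$ is BO-maximal $n$-cyclically monotone and $\operatorname{gr}T\subseteq\operatorname{gr}A^F$. It vanishes on the diagonal of its domain, and it is lsc and convex in the second variable.

Suppose that, for each $i$, the set $\operatorname{gr}\partial f$ contains a point $R^{-1}(z_i+a_i,z_{i+1}+b_i)$ with $|a_i|,|b_i|\le1/5$. Cyclic monotonicity of $\partial f$, relation (13) and summation by parts give
$$\begin{aligned}0&\ge\sum_i(z_{i+1}+b_i)\cdot(z_{i+1}-z_i+a_{i+1}-a_i)\\&=\frac N2+\sum_i(b_i-a_i)\cdot(z_{i+1}-z_i)+\sum_ib_i\cdot(a_{i+1}-a_i)\\&\ge N\Big(\frac12-\frac25-\frac2{25}\Big)>0.\end{aligned}$$
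This is a contradiction. So some point of $\operatorname{gr}T$ is at distance at least $1/(5R)\ge c\eta_n$ from $\operatorname{gr}\partial f$. $\square$

We close with an application to quadratic optimal transport. The support of a transport plan is $n$-cyclically monotone exactly when no rearrangement of at most $n$ of its pairs lowers their total cost. Theorem 1 determines how far from optimal such a plan can be.

**Corollary 3** *Let $B$ be the unit ball of $\mathbb R^d$. Let $\gamma$ range over the Borel probability measures on $B\times B$ whose support is the graph of an $n$-cyclically monotone operator. Denote the marginals of $\gamma$ by $\gamma_1,\gamma_2$ and the quadratic Wasserstein distance by $W_2$. Then*
$$\sup_\gamma\Big(\int|x-x^*|^2\,d\gamma-W_2^2(\gamma_1,\gamma_2)\Big)=2\Lambda_n^{\rm op}(\mathbb R^d).$$
*This quantity has order $1/(n\log^2n)$ for $d=2$ and order $1/n$ for $d\ge3$. It equals $4/n$ for $d\ge n$.*

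*Proof* Let the support of $\gamma$ be $\operatorname{gr}T$, and let $f$ satisfy (2) for $G_T$ with $\varepsilon=\lambda(G_T)$. Then $f(x)+f^*(x^*)\le x\cdot x^*+\varepsilon$ on $\operatorname{gr}T$. For any plan $\gamma'$ with the same marginals, the Fenchel–Young inequality gives
$$\int x\cdot x^*\,d\gamma'\le\int f\,d\gamma_1+\int f^*\,d\gamma_2\le\int x\cdot x^*\,d\gamma+\varepsilon.$$
Hence the cost of $\gamma$ exceeds the optimal cost by at most $2\varepsilon$.

Conversely, let $T$ be $n$-cyclically monotone with graph in $B\times B$. Take pairs $(x_i,x_i^*)\in\operatorname{gr}T$, $i=1,\dots,m$, put $x_{m+1}=x_1$, and let $\gamma$ give mass $1/m$ to each pair. Replacing these pairs by $(x_{i+1},x_i^*)$ preserves the marginals and lowers the cost by
$$\frac2m\sum_{i=1}^mx_i^*\cdot(x_{i+1}-x_i).$$
The supremum of this expression over all choices of pairs is $2\lambda(G_T)$. This proves the identity, and the remaining assertions follow from Theorem 1. $\square$

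## References

1. Alizadeh, M. H., Bianchi, M., Hadjisavvas, N., Pini, R.: On cyclic and $n$-cyclic monotonicity of bifunctions. J. Glob. Optim. **60**, 599–616 (2014)
2. Altaf, I., Csörnyei, M.: On the modulus of continuity of functions whose image has positive measure, and metric embeddings into $\mathbb R^d$ without shrinking. arXiv:2504.06488 (2025)
3. Asplund, E.: A monotone convergence theorem for sequences of nonlinear mappings. Proc. Sympos. Pure Math. **18**, Part 1, 1–9 (1970)
4. Assouad, P.: Plongements lipschitziens dans $\mathbb R^n$. Bull. Soc. Math. France **111**, 429–448 (1983)
5. Baccelli, F., Cohen, G., Olsder, G. J., Quadrat, J.-P.: Synchronization and Linearity. Wiley, Chichester (1992)
6. Bartz, S., Bauschke, H. H., Borwein, J. M., Reich, S., Wang, X.: Fitzpatrick functions, cyclic monotonicity and Rockafellar's antiderivative. Nonlinear Anal. **66**, 1198–1223 (2007)
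7. Bauschke, H. H., Wang, X.: An explicit example of a maximal 3-cyclically monotone operator with bizarre properties. Nonlinear Anal. **69**, 2875–2891 (2008)
8. Bressaud, X., Quas, A.: Rate of approximation of minimizing measures. Nonlinearity **20**, 845–853 (2007)
9. Brøndsted, A., Rockafellar, R. T.: On the subdifferentiability of convex functions. Proc. Amer. Math. Soc. **16**, 605–611 (1965)
10. Bueno, O., Cotrina, J.: On the construction of maximal $p$-cyclically monotone operators. J. Convex Anal. **28**, 1171–1186 (2021)
11. De Pascale, L., Kausamo, A., Wyczesany, K.: 60 years of cyclic monotonicity: a survey. arXiv:2308.07682 (2023)
12. Federer, H., Fleming, W. H.: Normal and integral currents. Ann. of Math. **72**, 458–520 (1960)
13. Galichon, A., Ghoussoub, N.: Variational representations for $N$-cyclically monotone vector fields. Pacific J. Math. **269**, 323–340 (2014)
14. Milman, V. D., Schechtman, G.: Asymptotic Theory of Finite Dimensional Normed Spaces. Lecture Notes in Math. 1200. Springer, Berlin (1986)
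15. Minty, G. J.: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. **29**, 341–346 (1962)
16. Moore, E. H.: On certain crinkly curves. Trans. Amer. Math. Soc. **1**, 72–90 (1900)
17. Rockafellar, R. T.: Convex Analysis. Princeton University Press, Princeton (1970)
18. Voisei, M. D.: General monotonicity. J. Convex Anal. **34**, 67–102 (2027)
19. Whitney, H.: A function not constant on a connected set of critical points. Duke Math. J. **1**, 514–517 (1935)
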